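# A One-Sided Curvature Condition for Local Convergence of Damped Iteratively Regularized Methods with Large Source Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

For operators that only have a Lipschitz derivative, the convergence theory of iteratively regularized Gauss-Newton methods requires a small source element. We replace this requirement, for the damped and preconditioned family of Smirnova and Renaut with spectral filters, by a one-sided curvature condition $\kappa_+<1$ which involves only the directions that the derivative almost annihilates. With suitable step sizes and regularization parameters, and a starting point close to the solution, the error is $O(\sqrt{\delta_1}+\delta_2)$ for source elements of any norm, where $\delta_1$ and $\delta_2$ are the errors in the data and in the derivative. An *a posteriori* rule gives the higher Hölder rates within the range allowed by the filter and the parameters. For twice continuously differentiable operators we show that $\kappa_+<1$ is also necessary for the underlying stability estimate, and we find the exact stability threshold for constant steps and geometrically decreasing regularization parameters.

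**Keywords:** Gauss-Newton method, damping, source condition, stopping rule, ill-posed problem.

**AMS Subject Classification:** 47A52, 47J06, 65J15, 65J20.

## 1 Introduction

Let $H$ and $H_1$ be real Hilbert spaces, and let $\hat q$ be a zero of a nonlinear operator $F:D(F)\subset H\to H_1$. We wish to recover $\hat q$ from the ill-posed least squares problem for

$$J(q):=\|F_\delta(q)\|^2, \tag{1.1}$$

where $F_\delta$ is a perturbation of $F$. Given a bounded self-adjoint preconditioner $T\neq0$, a reference element $\bar q$ and a linear regularizer $\Phi_\tau$, put $A_\delta(q):=F_\delta'(q)T$ and iterate

$$\begin{aligned}q^{(k+1)}&=q^{(k)}+\alpha^{(k)}p^{(k)},\\ p^{(k)}&=\bar q-q^{(k)}-T\Phi_{\tau^{(k)}}(A_\delta(q^{(k)}))\{F_\delta(q^{(k)})-F_\delta'(q^{(k)})(q^{(k)}-\bar q)\}.\end{aligned}\tag{1.2}$$

For $T=I$ and $\alpha^{(k)}=1$ these are the methods of Bakushinsky [BA95]. The preconditioner and the step sizes were added in [SRK07] and [SR08]. The usual assumptions are that the derivative is Lipschitz continuous with constant $M$, and that

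$$\hat q-\bar q=TA^*v,\qquad A:=F'(\hat q)T,\qquad \varepsilon:=\|v\|,\qquad t:=\|T\|. \tag{1.3}$$

Smirnova and Renaut [SR08, Theorem 1] proved that $\|q^{(k)}-\hat q\|=O(\sqrt{\tau^{(k)}})$ up to an *a priori* stopping index, and hence the rate $O(\sqrt\delta)$ at noise level $\delta$, if the initial error is suitably bounded and

$$D:=1-\frac{d-1}{d\alpha}-t^2C_0M\varepsilon\ \ge\ tC_0\sqrt{2M(\rho_0+\varepsilon)}. \tag{1.4}$$

Here $\alpha$ bounds the steps from below, $d$ bounds $\sqrt{\tau^{(k)}/\tau^{(k+1)}}$ from above, $C_0\ge1$ depends on the regularizer, and $\rho_0>0$ is a stopping parameter. Thus $t^2M\varepsilon$ must be small, and shorter steps only make (1.4) harder to satisfy.

Later work under the Lipschitz condition retains a smallness assumption. For $T=I$ and full steps, Jin and Tautenhahn [JT09] obtained optimal Hölder rates with the discrepancy principle when $M\varepsilon$ is sufficiently small; see also [J08]. A small source element is likewise assumed in the recent analysis of the iteratively regularized gradient method in [K26]. Other results rest on structural conditions on $F$, such as the tangential cone condition [BNS97], [HW13]. For global minimizers of the Tikhonov functional, on the other hand, Ito and Jin [IJ11] replaced the classical condition $M\varepsilon<1$ of [EKN89] by a one-sided second-order condition.

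We show that a condition of the latter kind governs the local behavior of (1.2). Two curvatures $\kappa_+,\kappa_-\in[0,t^2M\varepsilon]$ are attached to the problem, and they play different roles. If $\kappa_+<1$, then (1.2) converges locally for sufficiently short steps and slowly decreasing $\tau^{(k)}$, however large $M\varepsilon$ is. The number $\kappa_-$ only limits the step size. For $F\in C^2$, constant steps $\alpha$ and $\tau^{(k)}=\tau^{(0)}d^{-2k}$, the scaled error $\|q^{(k)}-\hat q\|/\sqrt{\tau^{(k)}}$ is locally stable if

$$d\,\max\{1-\alpha+\alpha\kappa_+,\ \alpha(1+\kappa_-)-1\}<1,$$

and unstable if the left side exceeds $1$. This holds for each individual problem, not just for a worst case.

The results are local: $\tau^{(0)}$ and the scaled initial error must be small, although $\bar q$ may be far from $\hat q$. We also assume more than [SR08] about the regularizer and about the error in the derivative. These extra assumptions hold for all the schemes in [SR08] whenever the noise is confined to the data.

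The use of a second-order condition in place of smallness comes from [IJ11]. In finite dimensions, local analyses of Gauss-Newton methods for minimum norm problems of constant rank are given in [EG04], [EWGS05], and the need to damp the null space correction is discussed in [PR22]. In the ill-posed case there is no spectral gap, and the linear part of the error recursion is a product of noncommuting operators which need not converge in norm. Our main tool is a Lyapunov function common to all of them. It is derived from a sector inequality, a technique of control theory; see [LRP16].

Section 2 contains the convergence theorem, an *a posteriori* rule, a version with reuse of the Jacobian, and the converse. Schemes and examples are discussed in Section 3.

## 2 Convergence Analysis

We always take $v\perp\ker A^*$ in (1.3), which is no restriction. Put

$$f(e):=\langle v,F(\hat q+e)-F'(\hat q)e\rangle,\qquad g(e):=\nabla f(e)=(F'(\hat q+e)-F'(\hat q))^*v. \tag{2.1}$$

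If $F'$ is $M$-Lipschitz, then $g$ is $M\varepsilon$-Lipschitz. For small $s>0$, let $\kappa_\pm(s)$ be the least nonnegative numbers such that

$$-\kappa_-(s)\|h\|^2\le\langle g(e+Th)-g(e),Th\rangle\le\kappa_+(s)\|h\|^2 \tag{2.2}$$

whenever $\|e\|\le s$, $\|h\|\le s$ and $\|Ah\|\le s\|h\|$. The *curvatures* are $\kappa_\pm:=\lim_{s\downarrow0}\kappa_\pm(s)\le t^2M\varepsilon$.

We speak of the *smooth case* if $f$ is twice continuously differentiable near $0$. Then $B:=g'(0)$ is self-adjoint and

$$\kappa_\pm=\lim_{s\downarrow0}\ \sup\{\pm\langle BTh,Th\rangle:\ \|h\|\le1,\ \|Ah\|\le s\|h\|\}. \tag{2.3}$$

For $T=I$, the condition $\kappa_+<1$ then says that the Hessian $I-B$ of the Lagrangian $\frac12\|q-\bar q\|^2-\langle v,F(q)\rangle$ is uniformly positive on the almost null directions of $A$.

We write $e^{(k)}:=q^{(k)}-\hat q$ and, with the noise levels $\delta_1,\delta_2$ of (2.5) below,

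$$\begin{gathered}\chi(\beta):=\max\{1-\beta+\beta\kappa_+,\ \beta(1+\kappa_-)-1\},\\ \varepsilon_j(\tau):=\|(I+AA^*/\tau)^{-j/2}v\|,\qquad \Omega_j(\tau):=\sqrt\tau\,\varepsilon_j(\tau)+\frac{\delta_1}{\sqrt\tau}+\delta_2.\end{gathered}\tag{2.4}$$

The quantity $\varepsilon_j(\tau)\le\varepsilon$ is nondecreasing in $\tau$ and nonincreasing in $j$. Since $v\perp\ker A^*$, the spectral theorem gives $\varepsilon_1(\tau)\to0$ as $\tau\to0$.

**Theorem 1.** *Suppose the following.*

1. *The element $\hat q$ is an interior point of $D(F)$, and $F(\hat q)=0$.*

2. *On a ball $\mathcal U$ centered at $\hat q$, the operators $F$ and $F_\delta$ have $M$-Lipschitz Fréchet derivatives.*

3. *The source condition (1.3) holds, with no restriction on $\varepsilon$.*

4. *The noise satisfies*
$$\|F_\delta(\hat q)\|\le\delta_1,\qquad \|F_\delta'(q)-F'(q)\|\le\delta_2\quad(q\in\mathcal U). \tag{2.5}$$

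5. *The parameters satisfy $0<\tau^{(k)}\downarrow0$, $\sqrt{\tau^{(k)}/\tau^{(k+1)}}\le d$ and $0<\alpha\le\alpha^{(k)}\le\bar\alpha\le1$.*

6. *The regularizer is $\Phi_\tau(G)=\phi_\tau(G^*G)G^*$ with bounded Borel functions $\phi_\tau$. There are a constant $C$ and an integer $n\ge1$ such that, for all small $\tau$ and all $\lambda\ge0$, the function $r_\tau(\lambda):=1-\lambda\phi_\tau(\lambda)$ satisfies*
$$0\le r_\tau(\lambda)\le1,\qquad \sqrt\lambda\,r_\tau(\lambda)\le\frac{C\sqrt\tau}{(1+\lambda/\tau)^{n/2}},\qquad \sqrt\lambda\,\phi_\tau(\lambda)\le\frac C{\sqrt\tau}. \tag{2.6}$$

7. *For a given $\rho>0$, the index $\mathcal K$ is the first $k$ with*
$$\frac{\delta_1}{\tau^{(k)}}+\frac{\delta_2}{\sqrt{\tau^{(k)}}}>\rho, \tag{2.7}$$
*and $\mathcal K=\infty$ if there is no noise.*

8. *One has $d\vartheta<1$, where $\vartheta$ is any one of the following numbers:*

   (a) $\vartheta=1-\alpha+\alpha\max\{\kappa_+,\kappa_-\}$;

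   (b) $\vartheta=(1-\alpha+\alpha\kappa_+)^{1/2}$, *provided that* $\bar\alpha(2+\kappa_--\kappa_+)\le2$;

   (c) $\vartheta=\max\{\chi(\alpha),\chi(\bar\alpha)\}$, *in the smooth case.*

*Fix $\theta\in(\vartheta,1/d)$. Then there are $\Gamma\ge1$ and $c_0,l_0>0$, and for every $l\in(0,l_0]$ there are $\tau_*,\rho_*>0$, all independent of the noise and of the particular sequences in assumption 5, with the following property. If*

$$\tau^{(0)}\le\tau_*,\qquad\rho\le\rho_*,\qquad\|e^{(0)}\|\le l\sqrt{\tau^{(0)}}, \tag{2.8}$$

*then the iterates (1.2) are well defined for $k\le\mathcal K$ and satisfy*

$$\|e^{(k)}\|\le\Gamma l\sqrt{\tau^{(k)}}, \tag{2.9}$$

$$\|e^{(k)}\|\le\Gamma\theta^k\|e^{(0)}\|+c_0\sum_{i<k}\theta^{k-1-i}\,\Omega_n(\tau^{(i)}). \tag{2.10}$$

*In particular, $\|e^{(k)}\|=o(\sqrt{\tau^{(k)}})$ without noise, and otherwise*

$$\|q^{(\mathcal K)}-\hat q\|=O(\sqrt{\delta_1}+\delta_2). \tag{2.11}$$

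Condition 8(a) can be written as $\frac{d-1}{d\alpha}+\max\{\kappa_+,\kappa_-\}<1$, so it follows from (1.4). Condition 8(b) needs no second derivative. It can be met whenever $\kappa_+<1$, by choosing first $\bar\alpha$ small and then $d$ close to $1$.

The proof uses the following Lyapunov function. Let $E_s$ be the spectral projector of $A^*A$ for $[0,s^2]$.

**Lemma 1.** *Let assumptions 1–3 hold, and let $0<\alpha\le\bar\alpha\le1$. Let $\vartheta$ be given by (a), (b) or (c), with $\vartheta<1$ in cases (a) and (b), and let $\theta_0>\vartheta$. Then there are $s,\gamma,\eta>0$, $\Gamma\ge1$ and a $\Gamma$-Lipschitz function $N$ on a ball about $0$, with $N(0)=0$ and $N(e)\ge\|e\|$, such that*

$$N\big((1-\beta)e+\beta Sg(e)\big)\le\theta_0N(e) \tag{2.12}$$

*for all $\|e\|\le\eta$, all $\beta\in[\alpha,\bar\alpha]$ and all self-adjoint $S$ with*

$$0\le S\le Z:=TE_sT+\gamma I.$$

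*In case (c), $N$ is a norm on $H$, and (2.12) holds for every $e\in H$ if $g(e)$ is replaced by $Be$.*

**Proof.** Let $\zeta>0$ be small and put $m_-:=\max\{\kappa_+,\kappa_-\}+\zeta$. Put $m_+:=m_-$ in case (a), and $m_+:=\kappa_++\zeta$ otherwise. In cases (a) and (b) we may assume $m_+<1$.

*1. Change of inner product.* Choose $s$ and $\gamma$ so that

$$\kappa_\pm(s)\le\kappa_\pm+\zeta/2,\qquad M\varepsilon\sqrt\gamma\,(2t+\sqrt\gamma)\le\zeta/2.$$

Let $(x,y):=\langle Z^{-1}x,y\rangle$. The associated norm $|\cdot|$ is equivalent to $\|\cdot\|$.

For $u\in H$ set $h=E_sTZ^{-1}u$. Then $u=Th+\gamma Z^{-1}u$ and $|u|^2=\|h\|^2+\gamma\|Z^{-1}u\|^2$. Hence

$$\|h\|\le|u|,\qquad\|u-Th\|\le\sqrt\gamma\,|u|,\qquad\|Ah\|\le s\|h\|.$$

Replacing $u$ by $Th$ changes $\langle g(y+u)-g(y),u\rangle$ by at most $M\varepsilon\|u-Th\|(\|u\|+\|Th\|)\le\zeta|u|^2/2$. So (2.2) gives, for small $y$ and $u$,

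$$-m_-|u|^2\le\langle g(y+u)-g(y),u\rangle\le m_+|u|^2. \tag{2.13}$$

In case (c), differentiation at $0$ shows that $\langle Bu,u\rangle$ obeys the same bounds for all $u$. In that case we replace $f(y)$ by $\frac12\langle By,y\rangle$, and $g$ by $B$, until the last paragraph of the proof. In cases (a) and (b), every point used below has norm at most a fixed multiple of $|y|$, so the local bounds apply when $y$ is small.

*2. A distinguished step size.* Define

$$\beta_*:=\frac2{2+m_--m_+},\qquad a:=1-\beta_*,\qquad\omega:=a+\beta_*m_+=\beta_*m_--a,$$

so that $0\le a<\omega$. Let $\psi(y):=\beta_*\big(\frac12m_+|y|^2-f(y)\big)$. Its gradient at $y$ in the new inner product is $b=\beta_*(m_+y-Zg(y))$. Since $\beta_*(m_++m_-)=2\omega$, (2.13) yields

$$0\le\psi(y')-\psi(y)-(b,y'-y)\le\omega|y'-y|^2. \tag{2.14}$$

In particular, $\psi$ is convex and $0\le\psi\le\omega|\cdot|^2$.

Taking $y'=y-b/(2\omega)$ in the upper bound of (2.14), and $y'=b/(2\omega)$ in the lower bound, gives

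$$\frac{|b|^2}{4\omega}\le\psi(y)\le(b,y)-\frac{|b|^2}{4\omega}.$$

This implies the classical cocoercivity inequality $|b|^2\le2\omega(b,y)$. Therefore $w:=\omega y-b=ay+\beta_*Zg(y)$ satisfies $|w|\le\omega|y|$.

Now let $x:=ay+\beta_*Sg(y)$. In the new inner product, $Q:=SZ^{-1}$ is self-adjoint and $0\le Q\le I$. Consequently

$$(x-ay,\,x-w)=-\beta_*^2\big(QZg(y),(I-Q)Zg(y)\big)\le0. \tag{2.15}$$

With $u:=x-\omega y$, we have $x-ay=(1-a/\omega)x+(a/\omega)u$. We estimate the two resulting parts of (2.15). First,

$$(x,x-w)\ge\tfrac12(|x|^2-|w|^2)\ge\tfrac12(|x|^2-\omega^2|y|^2). \tag{2.16}$$

Put $j=1$ in case (b), and $j=2$ otherwise. The inequality $\psi(\omega y')\le\omega^j\psi(y')$ holds in case (b) by convexity, because $\omega<1$, and in case (c) by homogeneity. Since $x-w=u+b$, (2.14) then gives

$$\psi(x)\le\omega^j\psi(y+u/\omega)\le\omega^j\psi(y)+\omega^{j-1}(u,x-w). \tag{2.17}$$

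In case (a) we have $a=0$, and (2.17) is not needed. Inserting (2.16) and (2.17) in (2.15), we obtain in all cases

$$V(x)\le\omega^jV(y),\qquad V:=\tfrac12(1-a/\omega)|\cdot|^2+a\omega^{-j}\psi. \tag{2.18}$$

*3. Other step sizes.* We have

$$x_\beta:=(1-\beta)y+\beta Sg(y)=(1-\beta/\beta_*)y+(\beta/\beta_*)x,$$

as well as $1-\omega=\beta_*(1-m_+)$ and $1+\omega=\beta_*(1+m_-)$. In cases (a) and (c), $\sqrt V$ is a norm, and the triangle inequality gives

$$\sqrt{V(x_\beta)}\le\max\{1-\beta+\beta m_+,\ \beta(1+m_-)-1\}\sqrt{V(y)}\le(\vartheta+\zeta)\sqrt{V(y)}.$$

Here we used that $\beta(1+m)-1\le1-\beta+\beta m$ for every $m$, and that $\chi$ is convex. In case (b), $\beta\le\bar\alpha\le\beta_*$, and convexity of $V$ gives

$$V(x_\beta)\le(1-\beta+\beta m_+)V(y)\le(\vartheta^2+\zeta)V(y).$$

The function $V$ is bounded below by a positive multiple of $|y|^2$, and its gradient is $O(|y|)$. Hence $\sqrt V$ is Lipschitz near $0$. For small $\zeta$, a suitable multiple $N$ of $\sqrt V$ has the required properties. In case (c) we return from $B$ to $g$ by noting that $S(g(e)-Be)=o(\|e\|)$ uniformly in $S$. $\square$

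**Proof of Theorem 1.** The letter $c$ denotes constants independent of $k$, $l$, $\tau^{(0)}$, $\rho$ and the noise. We suppress the index $k$ and write

$$G=A_\delta(q),\qquad R=r_\tau(G^*G),\qquad S=TRT,\qquad\xi=F_\delta(q)-F_\delta'(q)e.$$

Then $0\le R\le I$, $\|\xi\|\le\delta_1+M\|e\|^2/2$ and $\|G-A\|\le t(M\|e\|+\delta_2)$.

*1. Error identity.* By (1.2) and (1.3), $e+p=-TRA^*v-T\Phi_\tau(G)\xi$. Also

$$A^*v=G^*v-T(F_\delta'(q)-F'(q))^*v-Tg(e).$$

Hence

$$e+p=Sg(e)+Tz,\qquad z:=-RG^*v+RT(F_\delta'(q)-F'(q))^*v-\Phi_\tau(G)\xi. \tag{2.19}$$

*2. Estimate of $z$.* For every integer $j\ge0$ and every $\tau>0$,

$$\|(I+GG^*/\tau)^{-j/2}v\|\le\varepsilon_j(\tau)+j\,\varepsilon_1(\tau)\frac{\|G-A\|}{\sqrt\tau}. \tag{2.20}$$

To see this, define the skew-adjoint operator $\mathcal G(h,y)=\tau^{-1/2}(-G^*y,Gh)$ on $H\times H_1$, and define $\mathcal A$ from $A$ in the same way. The operators $X=(I+\mathcal G)^{-1}$ and $Y=(I+\mathcal A)^{-1}$ are normal contractions. Since $X^*X=(I-\mathcal G^2)^{-1}$, the left side of (2.20) equals $\|X^j(0,v)\|$. Likewise $\|Y^i(0,v)\|=\varepsilon_i(\tau)$. Now (2.20) follows from

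$$X^j-Y^j=\sum_{i=1}^jX^{j-i+1}(\mathcal A-\mathcal G)Y^i.$$

By (2.6) and (2.20),

$$\begin{aligned}\|z\|&\le C\sqrt\tau\,\varepsilon_n(\tau)+Cn\,\varepsilon_1(\tau)\|G-A\|+t\varepsilon\delta_2+\|\Phi_\tau(G)\|\big(\delta_1+\tfrac M2\|e\|^2\big)\\&\le c\Big\{\Omega_n(\tau)+\Big(\varepsilon_1(\tau)+\frac{\|e\|}{\sqrt\tau}\Big)\|e\|\Big\}.\end{aligned}\tag{2.21}$$

*3. Estimate of $S$.* For any $s>0$ and $h\in H$, we can write $(I-E_s)h=A^*y$ with $\|y\|\le\|h\|/s$. Therefore

$$\|R(I-E_s)\|\le\frac{C\sqrt\tau+\|G-A\|}s. \tag{2.22}$$

The decomposition $R=E_sRE_s+(I-E_s)RE_s+R(I-E_s)$ gives $R\le E_s+2\|R(I-E_s)\|I$. Thus $0\le S\le Z$ whenever $2t^2(C\sqrt\tau+\|G-A\|)\le s\gamma$.

*4. Induction.* Apply Lemma 1 with $\theta_0\in(\vartheta,\theta)$, and require $\Gamma l_0\le1$ and $\rho_*\le1$. Suppose that $k<\mathcal K$ and $N(e^{(k)})\le\Gamma l\sqrt{\tau^{(k)}}$. The latter holds for $k=0$ by (2.8).

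By (2.7), (2.19) and (2.21), the norms of $e^{(k)}$, $z$, $e^{(k+1)}$ and $G-A$ are at most $c\sqrt{\tau_*}$. For small $\tau_*$, therefore, $q^{(k+1)}\in\mathcal U$, $S\le Z$, and Lemma 1 applies. Since

$$e^{(k+1)}=(1-\alpha^{(k)})e+\alpha^{(k)}Sg(e)+\alpha^{(k)}Tz,$$

there is a constant $c_0$ such that

$$N(e^{(k+1)})\le\big[\theta_0+c_0(\varepsilon_1(\tau_*)+\Gamma l)\big]N(e^{(k)})+c_0\Omega_n(\tau^{(k)}).$$

Take $l_0$ and $\tau_*$ so small that the bracket is at most $\theta$. Given $l$, decrease $\tau_*$ and $\rho_*$ until

$$c_0(\varepsilon_1(\tau_*)+\rho_*)\le(1/d-\theta)\Gamma l.$$

As $\Omega_n(\tau^{(k)})\le(\varepsilon_1(\tau_*)+\rho_*)\sqrt{\tau^{(k)}}$, we get

$$N(e^{(k+1)})\le\Gamma l\sqrt{\tau^{(k)}}/d\le\Gamma l\sqrt{\tau^{(k+1)}}.$$

This proves (2.9), and iterating the recursion gives (2.10).

Without noise, (2.10) implies $\|e^{(k)}\|=o(\sqrt{\tau^{(k)}})$, because $d\theta<1$ and $\varepsilon_n(\tau^{(k)})\to0$. With noise, (2.7) gives $\sqrt{\tau^{(\mathcal K)}}\le\sqrt{\delta_1/\rho}+\delta_2/\rho$, and (2.11) follows. $\square$

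A starting point in (2.8) may have zero residual without being equal to $\hat q$. Our *a posteriori* rule therefore monitors the search direction. It also uses the linearized residual, as does the rule in [K98].

**Corollary 1.** *In Theorem 1, suppose that $d^{2\bar\nu}\vartheta<1$ for some $\bar\nu\in[1/2,n/2]$, and take $\theta<d^{-2\bar\nu}$. Let $\mathcal K_*$ be the first $k<\mathcal K$ with*

$$\|F_\delta(q^{(k)})+F_\delta'(q^{(k)})p^{(k)}\|+\sqrt{\tau^{(k)}}\,\|p^{(k)}\|\le\mu\delta_1, \tag{2.23}$$

*and let $\mathcal K_*=\mathcal K$ if there is none. For sufficiently small $l_0$ and $\tau_*=\tau_*(l)$, there is a noise-independent $\mu_0$ with the following property. If (2.8) holds, $\mu>\mu_0$, and $v=(AA^*)^{\nu-1/2}w$ for some $w\in H_1$ and $\nu\in[1/2,\bar\nu]$, then*

$$\|q^{(\mathcal K_*)}-\hat q\|=O\big(\delta_1^{2\nu/(2\nu+1)}+\delta_2\big)\qquad\text{as }\delta_1+\delta_2\downarrow0.$$

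**Proof.** Constants $c'$ may depend also on $\nu$, $w$, $l$, $\tau^{(0)}$, $\rho$ and $\mu$. Put

$$\Delta:=\delta_1^{2\nu/(2\nu+1)}+\delta_2,\qquad\sigma_*:=\Delta^{1/(2\nu)},$$

so that $\delta_1/\sigma_*\le\Delta$. We have $\varepsilon_n(\tau)\le\varepsilon_{n-1}(\tau)\le\tau^{\nu-1/2}\|w\|$. Since $\theta d^{2\nu}<1$, (2.10) yields

$$\|e^{(k)}\|\le c'(\tau^{(k)})^\nu+c\big(\delta_1/\sqrt{\tau^{(k)}}+\delta_2\big),\qquad k\le\mathcal K. \tag{2.24}$$

*1. The noise term at the stopping index.* Let $k<\mathcal K$ and $x:=RTg(e)+z$. Then $e+p=Tx$, and the linearized residual is $\xi+Gx$. By (2.6),

$$\|GR\|\le C\sqrt\tau,\qquad\|G\Phi_\tau(G)\|\le1,\qquad\|GRG^*v\|\le C\tau\|(I+GG^*/\tau)^{-(n-1)/2}v\|.$$

Using (2.19)–(2.21), $\|e\|\le\sqrt\tau$ and then (2.24), we bound the left side of (2.23) by

$$c\big(\sqrt\tau\|e\|+\tau\varepsilon_{n-1}(\tau)+\delta_1+\sqrt\tau\,\delta_2\big)\le c'\tau^{\nu+1/2}+\mu_0(\delta_1+\sqrt\tau\,\delta_2).$$

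This defines $\mu_0$.

If $\mathcal K_*\ge1$, the test fails at $k=\mathcal K_*-1$. At that index $\delta_1/\sqrt\tau\le c'(\tau^\nu+\delta_2)$, which is at most $c'\Delta$ if $\sqrt\tau\le\sigma_*$. If $\sqrt\tau>\sigma_*$, then $\delta_1/\sqrt\tau\le\Delta$ directly. By assumption 5,

$$\delta_1/\sqrt{\tau^{(\mathcal K_*)}}\le c'\Delta.$$

For small noise this also holds when $\mathcal K_*=0$.

From now on $k=\mathcal K_*$. If $\sqrt\tau\le\sigma_*$, the claim follows from (2.24). If $k=\mathcal K$, then (2.7) gives $\sqrt\tau\le c'\Delta$, and the claim follows from (2.9).

*2. Early termination.* In the remaining case $k<\mathcal K$, (2.23) holds, and $\sqrt\tau>\sigma_*$. Put

$$\sigma:=\max\{\sigma_*,\ \|e\|/(\Gamma l)\}\le\sqrt\tau.$$

Let $\Pi$ be the spectral projector of $G^*G$ for $[0,\sigma^2]$, and let $S':=T\Pi RT$. Then $0\le S'\le S\le Z$, so (2.12) and the Lipschitz continuity of $N$ give

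$$(1-\theta_0)\|e\|\le\Gamma\|e-S'g(e)\|=\Gamma\|-p+T(I-\Pi)x+T\Pi z\|.$$

By (2.23),

$$\|p\|\le\frac{\mu\delta_1}\sigma,\qquad\|(I-\Pi)x\|\le\frac{\|Gx\|}\sigma\le\frac{\mu\delta_1+\|\xi\|}\sigma.$$

Moreover, $\|\Pi RG^*v\|\le2^{n/2}\sigma\|(I+GG^*/\sigma^2)^{-n/2}v\|$. By (2.20), $\Pi z$ therefore satisfies the last bound in (2.21) with $\sigma^2$ in place of $\tau$. Altogether,

$$\|e\|\le c_1\big\{\sigma\varepsilon_n(\sigma^2)+(1+\mu)\Delta+(\varepsilon_1(\tau_*)+\Gamma l)\|e\|\big\},$$

where $c_1$ is independent of $l$, $\tau_*$ and $\mu$.

Require $c_1\Gamma l_0\le1/4$ and $c_1\varepsilon_1(\tau_*)\le\Gamma l/4$. The last term then contributes at most $\|e\|/2$. The first contributes at most $c_1\|w\|\Delta$ if $\sigma=\sigma_*$, and at most $\|e\|/4$ otherwise. Hence $\|e\|\le c'\Delta$. $\square$

**Remark 1.** The starting points admitted in [SR08] are not lost. Suppose that the hypotheses of [SR08, Theorem 1] hold together with assumptions 1–6. Those hypotheses include $\|\Phi_\tau(G)\|\le C_0/\sqrt\tau$, and that theorem gives $\|e^{(k)}\|\le2tC_0(\rho_0+\varepsilon)D^{-1}\sqrt{\tau^{(k)}}$ up to its stopping index. By (1.4), $tC_0M\|e^{(k)}\|\le D\sqrt{\tau^{(k)}}$. Now (2.19) and the first line of (2.21) yield

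$$\|e^{(k+1)}\|\le\big(1/d-\alpha D/2+c\,\varepsilon_1(\tau^{(k)})\big)\|e^{(k)}\|+c\,\Omega_n(\tau^{(k)}).$$

So there is a fixed index at which $\tau^{(k)}\le\tau_*$ and $\|e^{(k)}\|\le l\sqrt{\tau^{(k)}}$ for all sufficiently small noise. Theorem 1 applies from that index on.

**Remark 2.** For large source elements, the radius $l\sqrt{\tau_*}$ cannot be bounded below in terms of $M$, $\varepsilon$ and $\kappa_\pm$. Take $F(q)=(q^2-a^2)/2$ on $\mathbb R$, with $T=1$, $\hat q=a>0$ and $\bar q=-a$. Then $M=1$, $v=2$ and $\kappa_\pm=0$ for every $a$. Yet $\bar q$, at distance $2a$ from $\hat q$, is a fixed point of (1.2).

The Jacobian may also be reused, as in [SR08, (1.8)]. Starting from $q^{(k,0)}=q^{(k)}$, one takes $\mathcal M_k$ steps of (1.2) with $F_\delta'$ and $A_\delta$ frozen at $q^{(k)}$, and calls the result $q^{(k+1)}$. Denote the inner parameters by $\alpha^{(k,m)}\in(0,1]$ and $\tau^{(k,m)}\in[\tau^{(k+1)},\tau^{(k)}]$.

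**Theorem 2.** *Let assumptions 1–8 hold with $\alpha^{(k)}:=1-\prod_m(1-\alpha^{(k,m)})$. Then, for suitable $\Gamma$, $l_0$, $\tau_*$ and $\rho_*$ independent of the numbers $\mathcal M_k$, condition (2.8) implies (2.9) and (2.11) for the outer iterates.*

**Proof.** Take $\theta_0$, $N$ and $\Gamma$ as before. Let $k<\mathcal K$, $e=e^{(k)}$, $\tau=\tau^{(k)}$ and $e_m=q^{(k,m)}-\hat q$, and suppose that $N(e)\le\Gamma l\sqrt\tau$. The derivation of (2.19) gives

$$e_{m+1}=(1-\alpha^{(k,m)})e_m+\alpha^{(k,m)}(S_mg(e)+Tz_m).$$

Here $S_m$ and $z_m$ are formed with $\tau^{(k,m)}$ and with the remainder $\xi_m=F_\delta(q^{(k,m)})-F_\delta'(q^{(k)})e_m$, for which

$$\|\xi_m\|\le\delta_1+\tfrac M2\|e_m\|^2+M\|e\|\|e_m\|.$$

Put $\Gamma'=\Gamma(1+t^2M\varepsilon)$. If $\|e_m\|\le\Gamma'l\sqrt\tau$, then, for small $l_0$ and subsequently small $\tau_*$ and $\rho_*$,

$$\|Tz_m\|\le c\,(l^2+\varepsilon_1(\tau_*)+\rho_*)\sqrt\tau\le(1/d-\theta_0)\,l\sqrt\tau.$$

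It follows that $\|S_mg(e)+Tz_m\|\le\Gamma'l\sqrt\tau$, and hence $\|e_{m+1}\|\le\Gamma'l\sqrt\tau$. So these bounds hold for all $m$.

Unrolling the inner recursion gives

$$e^{(k+1)}=(1-\alpha^{(k)})e+\alpha^{(k)}(\bar Sg(e)+T\bar z),$$

where $\bar S$ and $\bar z$ are convex combinations of the $S_m$ and of the $z_m$. In particular $0\le\bar S\le Z$. Lemma 1 gives $N(e^{(k+1)})\le\Gamma l\sqrt\tau/d$, which closes the induction. The rate follows from (2.7) as before. $\square$

We now show that the conditions of Theorem 1 are sharp in the smooth case.

**Theorem 3.** *Let assumptions 1–3, 5 and 6 hold in the smooth case, with $F_\delta=F$. Fix the steps $\alpha^{(k)}$ and the ratios $d^{(k)}:=\sqrt{\tau^{(k)}/\tau^{(k+1)}}$, and let $\tau^{(0)}$ vary.*

1. *Suppose there is $\Gamma$ such that, for every small $l$ and all sufficiently small $\tau^{(0)}$ (depending on $l$), the bound $\|e^{(0)}\|\le l\sqrt{\tau^{(0)}}$ implies (2.9) for all $k$. Then, for both $\kappa=\kappa_+$ and $\kappa=-\kappa_-$, the products*
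$$\pi_k:=\prod_{i<k}d^{(i)}(1-\alpha^{(i)}+\alpha^{(i)}\kappa)$$
*satisfy $|\pi_k|\le\Gamma$. In particular, $\kappa_+<1$.*

2. *Suppose that $\alpha^{(k)}\equiv\alpha$, $d^{(k)}\equiv d$ and $d\chi(\alpha)>1$. Then there is $l_1>0$ such that, for every $l>0$ and all sufficiently small $\tau^{(0)}$, some starting point with $\|e^{(0)}\|\le l\sqrt{\tau^{(0)}}$ produces an iterate with $\|e^{(k)}\|>l_1\sqrt{\tau^{(k)}}$.*

**Proof.** All limits refer to $\tau^{(0)}\to0$, with $k$ and $l$ fixed. Let $\kappa\in\{\kappa_+,-\kappa_-\}$, $s_0=(\tau^{(0)})^{1/4}$ and $E=E_{s_0}$.

*1. An approximate eigenvector.* We construct $u$ and $h$, depending on $\tau^{(0)}$, with

$$\|u\|=1,\quad Th=\kappa u,\quad\|h\|=O(1),\quad\|Ah\|=O(\tau^{(0)}),\quad ETBu-h\to0. \tag{2.25}$$

Let $\kappa=\kappa_+>0$, and write $\tilde\kappa(s)$ for the corresponding supremum in (2.3). Choose unit vectors $h_0$ with $\|Ah_0\|\le\tau^{(0)}$ and $\langle TBTh_0,h_0\rangle\to\kappa$. Then $h_1:=Eh_0$ satisfies $\|Ah_1\|\le\tau^{(0)}$ and $\|h_1-h_0\|\le\tau^{(0)}/s_0\to0$.

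The operators $P:=\tilde\kappa(s_0)E-ETBTE$ are nonnegative and uniformly bounded, and $\langle Ph_1,h_1\rangle\to0$. Hence $Ph_1\to0$, that is, $ETBTh_1-\kappa h_1\to0$. Since $\|B\|\|Th_1\|^2\ge\kappa-o(1)$, we may take

$$u=\frac{Th_1}{\|Th_1\|},\qquad h=\frac{\kappa h_1}{\|Th_1\|}.$$

The case $\kappa=-\kappa_-<0$ follows by applying this argument to $-B$.

If $\kappa=0$, take $h=0$. It suffices to show that $ETB$ is not bounded below. This is clear if $B=0$. Otherwise $v\ne0$, so $A\ne0$ and $E\ne I$ for small $s_0$. If $ETB$ were bounded below, the self-adjoint operators $B$, $T$ and $E$ would in turn be bounded below and hence invertible. This contradicts $E\ne I$.

*2. Propagation.* Put $y_k=e^{(k)}/\sqrt{\tau^{(k)}}$, and start with $y_0=lu$. Suppose that $\|y_k\|\le1$. In the notation of step $k$,

$$SBu-\kappa u=T\{R(I-E)TBu+R(ETBu-h)-\Phi_\tau(G)Gh\}.$$

The first two terms tend to zero by (2.22) and (2.25). For the third,

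$$\|\Phi_\tau(G)Gh\|\le C\|Ah\|/\sqrt{\tau^{(k)}}+CtM\|y_k\|\|h\|.$$

Thus $\|SBu-\kappa u\|\le c\|y_k\|+o(1)$. Combining this with (2.19), (2.21) and $g(e)=Be+o(\|e\|)$, we find that $w_k:=y_k-l\pi_ku$ satisfies $w_0=0$ and

$$\big\|w_{k+1}-d^{(k)}[(1-\alpha^{(k)})I+\alpha^{(k)}SB]w_k\big\|\le c_2\big(\|y_k\|^2+l|\pi_k|\,\|y_k\|\big)+o(1), \tag{2.26}$$

where $c_2>0$ is independent of $k$ and $l$.

*3. First assertion.* Here $\|y_k\|\le\Gamma l\le1$ for small $l$. Induction in (2.26) gives $\|w_k\|\le c(k)l^2+o(1)$, and so

$$l|\pi_k|\le\Gamma l+c(k)l^2+o(1).$$

Letting first $\tau^{(0)}\to0$ and then $l\to0$, we obtain $|\pi_k|\le\Gamma$. If $\kappa_+\ge1$, the choice $\kappa=\kappa_+$ would give $\pi_k\ge\prod_{i<k}d^{(i)}\to\infty$ as $k\to\infty$, a contradiction.

*4. Second assertion.* Put $\Lambda=d\chi(\alpha)>1$, and choose $\kappa$ so that $|\pi_k|=\Lambda^k$. Apply Lemma 1(c) with $\bar\alpha=\alpha$ and $\chi(\alpha)<\theta_0<\Lambda^2/d$. For small $\tau^{(0)}$ we have $S\le Z$ as long as $\|y_k\|\le1$. Set

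$$c_3=\frac{4\Gamma c_2}{\Lambda^2-d\theta_0},\qquad l_2=\min\Big\{\frac12,\frac1{2c_3}\Big\}.$$

We may assume $l\le l_2$. Let $k_1$ be the largest $k$ with $l\Lambda^k\le l_2$. We claim that $N(w_k)\le c_3(l\Lambda^k)^2$ for $k\le k_1$, if $\tau^{(0)}$ is small.

The claim is true for $k=0$. If it holds at $k$, then $\|w_k\|\le\frac12l\Lambda^k$ and $\|y_k\|\le\frac32l\Lambda^k\le1$. For small $\tau^{(0)}$, the right side of (2.26) is then at most $4c_2(l\Lambda^k)^2$. Hence

$$N(w_{k+1})\le(d\theta_0c_3+4\Gamma c_2)(l\Lambda^k)^2=c_3(l\Lambda^{k+1})^2.$$

This proves the claim. Finally, $\|y_{k_1}\|\ge\frac12l\Lambda^{k_1}>l_2/(2\Lambda)=:l_1$. $\square$

## 3 Discussion of the Numerical Schemes

We first verify assumption 6 for the schemes of [SR08], and then compute the curvatures for several problems.

**Example 1.** For $\mathcal M$-times iterated Tikhonov regularization, $r_\tau(\lambda)=(1+\lambda/\tau)^{-\mathcal M}$ and $\lambda\phi_\tau^2\le\phi_\tau\le\mathcal M/\tau$. So (2.6) holds with $C=\sqrt{\mathcal M}$ and $n=2\mathcal M-1$. The case $\mathcal M=1$ is the method of [SRK07].

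Corollary 1 permits $\bar\nu\le\mathcal M-1/2$, the range obtained in [JT09] for a small source element. Note that [JT09] allows any discrepancy constant greater than $1$, whereas (2.23) needs $\mu>\mu_0$.

**Example 2.** For $\lceil1/\tau\rceil$ Tikhonov steps with a fixed parameter $\sigma>0$, one has $r_\tau(\lambda)=(1+\lambda/\sigma)^{-\lceil1/\tau\rceil}$, and $\lambda\phi_\tau^2\le\phi_\tau\le2/(\sigma\tau)$ for $\tau\le1$. For any integer $j\ge1$ and $\tau\le1/j$, Bernoulli's inequality gives

$$r_\tau(\lambda)\le\Big(1+\frac\lambda{\sigma j\tau}\Big)^{-j}\le\max\{1,\sigma j\}^j(1+\lambda/\tau)^{-j}.$$

Hence (2.6) holds for every $n$.

**Example 3.** Let assumptions 1–3 hold and let $F'(\hat q)$ be injective. If $\|h_i\|\le1$ and $Ah_i\to0$, then $Th_i$ tends weakly to zero. It follows that $\kappa_+=\kappa_-=0$ in each of two situations.

1. *The preconditioner $T$ is compact.* Then $Th_i\to0$ in norm, and the middle term of (2.2) is bounded in modulus by $M\varepsilon\|Th\|^2$.

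2. *We are in the smooth case and $F$ is weakly sequentially continuous.* Then $f(\sigma Th_i)\to0$ for each small $\sigma>0$. Also $f(\sigma Th_i)=\frac12\sigma^2\langle BTh_i,Th_i\rangle+o(\sigma^2)$ uniformly in $i$. Hence $\langle BTh_i,Th_i\rangle\to0$.

In both situations assumption 8 reduces to $d(1-\alpha)<1$. With full steps it holds for every $d$ and every source element.

**Example 4.** Damping can be indispensable even when the derivative is injective. Let $H=H_1=L^2(0,1)$, $T=I$, $\hat q\equiv1$, and

$$F(q)(x)=\frac12\int_0^x\big(q(y)^2-1\big)\,dy.$$

Then $A$ is the integration operator and $M=1$. If $\bar q\in W^{1,2}(0,1)$ and $\bar q(1)=1$, the source condition holds with $v=\bar q\,'$, and $B$ is multiplication by $1-\bar q$. Rapidly oscillating unit vectors $h$ supported near an extremum of $\bar q$ have arbitrarily small $\|Ah\|$. Therefore

$$\kappa_+=1-\min\bar q,\qquad\kappa_-=\max\bar q-1,\qquad\chi(\alpha)=\|1-\alpha\bar q\|_\infty.$$

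Even the condition $M\varepsilon<1$ demands $\|\bar q\,'\|<1$. By contrast, $\kappa_+<1$ means only that $\bar q>0$ on $[0,1]$. This is the natural restriction: every measurable function with values $\pm1$ is a solution, and $\hat q$ is a solution nearest to $\bar q$ exactly when $\bar q\ge0$.

For instance, $\bar q(x)=10-9x$ gives $M\varepsilon=9$. Theorem 1 applies with constant step $\alpha=2/11$ and any $d\in(1,11/9)$. By Theorem 3, every constant step $\alpha\ge1/5$ is unstable for every geometrically decreasing sequence $\tau^{(k)}$.

**Example 5.** Instability can destroy convergence itself. Let $F(x,y)=x+\kappa y^2/2$ on $\mathbb R^2$ with $\kappa<0$, and let $T=I$ and $\bar q=(-1,0)$. The unique solution nearest to $\bar q$ is $\hat q=0$. Here $v=1$, $\kappa_+=0$ and $\kappa_-=|\kappa|$. With the Tikhonov filter and constant steps, the second component of (1.2) obeys

$$y^{(k+1)}=y^{(k)}\Big[1-\alpha+\alpha\kappa\,\frac{1+\kappa(y^{(k)})^2/2}{1+\kappa^2(y^{(k)})^2+\tau^{(k)}}\Big].$$

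Suppose that $\alpha(1+|\kappa|)>2$. If $y^{(k)}\to0$, the bracket tends to a number of modulus greater than $1$, so some $y^{(k)}$ must vanish. Each step is a nonconstant rational map, so this happens for at most countably many $y^{(0)}$. From all other starting points the iterates do not converge to $\hat q$, even with exact data.

## 4 Conclusions

For the family (1.2) with spectral filters, smallness of the source element can be replaced in the local theory by the one-sided condition $\kappa_+<1$. Curvature of the opposite sign, however large, is compensated by damping. In the smooth case, parameters giving the stability estimate (2.9) exist if and only if $\kappa_+<1$, and for constant steps and geometric regularization sequences the threshold is $d\chi(\alpha)=1$. We have not settled the behavior on this threshold, nor whether the square root in condition 8(b) is needed when there is no second derivative.
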